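\documentclass{article}
\usepackage{times,fullpage}
\usepackage{amsmath,amssymb,amsthm,framed}

\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\nnz}{\operatorname{nnz}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Johnson--Lindenstrauss Embeddings of Fixed Distortion\\ in Input-Sparsity Time on the Word RAM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the time needed to apply a random projection to a point set. Let $n$ points be the rows of a matrix $A$ with $\nnz(A)$ non-zero entries, all polynomially bounded integers. For every fixed $\eps\in(0,1/3)$, we embed the points into $O(\log n)$ dimensions, preserving all pairwise distances within $1\pm\eps$ with high probability, in expected time $O(\nnz(A)+n\log n)$ on a word RAM. This is linear in the size of the input and the output, whatever the dimension and the sparsity of the points. The sparse Johnson--Lindenstrauss transform spends $\Theta(\log n)$ time per non-zero entry. Within the same time bound, and for every $k$, we obtain $O(\log k)$ dimensions that preserve the $k$-means cost of every partition within $1\pm\eps$. The algorithm moves the points in a way that nearly preserves every pairwise difference, and then multiplies the moved points exactly by a random sign matrix.
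\end{abstract}

\section{Introduction}
Random projections~\cite{JL84} are used to make later computations cheaper, so the cost of the projection itself matters. Boutsidis, Zouzias and Drineas~\cite{BZD10} asked two things of a projection for $k$-means clustering: it should keep the quality of the clusters, and it should take time linear in the size of the input. The first requirement is now well understood. A random sign matrix with $t=O(\eps^{-2}\log(k/\eps))$ columns preserves the cost of every partition within $1\pm\eps$~\cite{MMR19}. For the second, \cite{BZD10} used the mailman algorithm~\cite{LZ09}, which multiplies an $n\times d$ matrix $A$ by a $d\times t$ sign matrix in time $O(nd\lceil t/\log d\rceil)$. This is linear only if $A$ is dense and $t=O(\log d)$.

We show that $nd$ can be replaced by $\nnz(A)$, and $\log d$ by $\log n$, at an additive cost of $O(nt+n\log n)$. We assume that the entries of $A$ are polynomially bounded integers, and we measure expected time on a word RAM (see Section~\ref{sec:notation}). For any sign matrix $R$, our algorithm (see Algorithm~1) computes $\hat AR$, where $\hat A$ does not depend on $R$ and has the same row differences as $A$ up to relative error $1/\log n$ (see Theorem~\ref{thm:main}). For fixed $\eps$, the Johnson--Lindenstrauss lemma needs only $t=O(\log n)$ columns. It can therefore be carried out in linear time (see Corollary~\ref{cor:jl}), and so can dimensionality reduction for $k$-means, up to the additive $O(n\log n)$ (see Corollary~\ref{cor:kmeans}).

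Apart from the mailman algorithm, earlier methods fall into three groups.
\textit{(i)} Fourier-type transforms and random rotations~\cite{AC09,AL09,JPSSS} take $O(d\log t)$ or $O(d\log d)$ time per point when $t$ is not too large. A recent algorithm for the Fourier transform lowers the exponent of the logarithm~\cite{OAI26}, but it remains superlinear and does not use sparsity.
\textit{(ii)} The sparse matrices of Kane and Nelson~\cite{KN14} take $O(\eps^{-1}\log n)$ time per non-zero entry. Nelson and Nguyen~\cite{NN13} proved that their sparsity is optimal up to a factor $O(\log(1/\eps))$.
\textit{(iii)} Sparsity can be traded for dimension~\cite{Coh16,Jag19}. For fixed $\eps$, a first projection into about $n^\gamma$ dimensions costs $O(1/\gamma)$ per non-zero entry, and a second projection reaches $O(\log n)$ dimensions. This is linear for points with $n^{\Omega(1)}$ non-zero entries each.
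Table~\ref{table:all} collects these bounds.

\begin{table}[ht]
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Ref.} & \textbf{Description} & \textbf{Time} & \textbf{Restriction}\\
\hline
\cite{Ach03} & sign matrix & $\nnz(A)\log n$ & \\
\hline
\cite{AL09} & fast transform & $nd\log\log n$ & $\log n\le d^{1/2-\gamma}$\\
\hline
\cite{LZ09,BZD10} & sign matrix, mailman & $nd\lceil\log n/\log d\rceil$ & \\
\hline
\cite{KN14} & sparse matrix & $\nnz(A)\log n$ & \\
\hline
\cite{Coh16,Jag19} & two sparse matrices & $\nnz(A)/\gamma+n^{1+\gamma}$ & \\
\hline
This paper & rounding, then sign matrix & $\nnz(A)$ & integer input, word RAM\\
\hline
\end{tabular}
\end{center}
\caption{\small Time to embed $n$ points into $O(\log n)$ dimensions with distortion $1\pm\eps$. Here $\eps$ and $\gamma>0$ are fixed. Constant factors and the $O(n\log n)$ cost of writing the output are omitted.}
\label{table:all}
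\end{table}

The comparison with these methods is as follows.
\textit{(i)} For dense data and fixed $\eps$, we obtain time $O(nd)$ for all $n$ and $d$, even when $t$ is a constant fraction of $d$. In that range, Fandina, H{\o}gsgaard and Larsen~\cite{FHL22} proved that a broad class of linear algorithms needs $\Omega(d\log d)$ operations per point.
\textit{(ii)} The time per non-zero entry changes from $O(\eps^{-1}\log n)$ to $O(\eps^{-1}\log^4(1/\eps))$, which does not depend on $n$.
\textit{(iii)} For fixed $\eps$, the additive term $n^{1+\gamma}$ falls to the size of the output.
The two lower bounds above do not apply to our algorithm, because it is not linear and looks at the whole point set. We know of no earlier algorithm that runs in linear time on all inputs in this model.

The reason for moving the points is precision. A vector with short integer entries can be multiplied by $\log n$ sign vectors at constant cost per entry (Lemma~\ref{lem:multiply}). Rounding the points to short integers, however, destroys the small distances. We instead write each point as a sum of vectors along a path in a quadtree, and shorten those vectors. This follows the compression schemes of Indyk and Wagner~\cite{IW17} and, most closely, the pruned quadtree of Indyk, Razenshteyn and Wagner~\cite{IRW17}. We need two further properties. First, the pruning must preserve sparsity and \emph{all} distances while keeping few bits (Lemmas~\ref{lem:short} and~\ref{lem:isolated}). Second, the quadtree must be built in constant time per non-zero entry, before any dimensionality reduction is available (Lemma~\ref{lem:tree}).

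\section{Preliminaries}
We first recall the clustering objective, and then fix the model and the results on random projections that we use.

\begin{definition}\label{def:kmeans}
\textsc{[The $k$-means cost]}
Let $A_{(1)},\dots,A_{(n)}$ be the rows of $A$, and let $\mathcal P$ be a partition of $[n]=\{1,\dots,n\}$ into $k$ non-empty parts. Its cost $F(A,\mathcal P)$ is the sum of the squared distances from the rows to the means of their parts. Equivalently,
\begin{equation}\label{eqn:pairs}
F(A,\mathcal P)=\sum_{S\in\mathcal P}\frac1{2|S|}\sum_{i,j\in S}\|A_{(i)}-A_{(j)}\|_2^2 .
\end{equation}
\end{definition}

\subsection{Notation and model}\label{sec:notation}
Vectors are rows, and logarithms are to base two. We write
\[
N=n+\nnz(A),\qquad w=\lceil\log N\rceil,\qquad \sigma_i=\nnz(A_{(i)})+w ,
\]
and assume $n\ge2$ and $N\ge8$. Since $w\le1+\log n+N/n$,
\begin{equation}\label{eqn:size}
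\sum_{i=1}^n\sigma_i=\nnz(A)+nw=O(\nnz(A)+n\log n).
\end{equation}
Each row of the $n\times d$ matrix $A$ is given as a list of its non-zero entries with their column indices. We assume $d\le N$, which holds if there are no zero columns. The entries are integers of absolute value at most $N^\kappa$, for a constant $\kappa$. Hidden constants may depend on $\kappa$.

The machine is a word RAM with words of $\Theta(\log N)$ bits. Memory access, integer arithmetic, shifts, bitwise operations and drawing a random word take unit time. Tables of size $O(N)$ are built by the algorithm. For example, such a table gives the bit length of a word in constant time. We also use the fact that strings of total length $T$ over the alphabet $[q]$ can be sorted lexicographically in time $O(T+q)$~\cite{AHU74}. An embedding is returned as an integer matrix and one common scale factor.

\subsection{Random projections}\label{sec:rp}
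\begin{definition}\label{def:block}
\textsc{[Block sign matrix]}
Let $B\ge1$ be a power of two. An $(r,B)$ block sign matrix is a $d\times rB$ matrix whose columns form $r$ blocks of width $B$, such that each row has exactly one non-zero entry in each block, equal to $\pm1$. It is random if all positions and signs are independent and uniform.
\end{definition}

The case $B=1$ is an ordinary sign matrix. The position and sign of a row in a block form a \emph{symbol} of $\log(2B)$ bits. To store the matrix, we divide the blocks into $\lceil r/w\rceil$ batches of at most $w$ blocks. For each row, each batch and each $j\le\log(2B)$, one word holds the $j$-th bits of all the symbols. For a random matrix these are just random words, so it can be generated in time $O(d\lceil r/w\rceil\log(2B))$.

\begin{lemma}\label{lem:known}
There is an absolute constant $C$ such that the following hold for $\eps,\delta\in(0,1/4)$ and a random $(r,B)$ block sign matrix $R$.
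\begin{enumerate}
\item Distances~\cite{KN14,CJN18}: if $B\ge C/\eps$ and $r\ge C\eps^{-1}\log(1/\delta)$, then each fixed $x\in\RR^d$ satisfies $\|xR\|_2/\sqrt r\in(1\pm\eps)\|x\|_2$ with probability at least $1-\delta$.
\item Clustering~\cite[Theorem 1.3]{MMR19}: if $B=1$ and $r\ge C\eps^{-2}\log(k/\eps)$, then each fixed $Y\in\RR^{n\times d}$ satisfies, with probability at least $0.99$, $F(YR/\sqrt r,\mathcal P)\in(1\pm\eps)F(Y,\mathcal P)$ for all partitions $\mathcal P$ into $k$ parts.
\end{enumerate}
\end{lemma}

\section{A round-and-project algorithm}\label{sec:algo}
Let $M$ be the least power of two with $M\ge N^{\kappa+3}$. Let $L$ be the least power of two with $2^L\ge6MN^\kappa$, so that $L=O(w)$, and put $\theta=2^L/3$. The algorithm draws an integer $\lambda$ uniformly from $[M,2M)$ and works with the points $y_i=\lambda A_{(i)}$. Their coordinates are less than $\theta$ in absolute value.

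\paragraph{Cells.} For $0\le\ell\le L$, the \emph{boundaries} of level $\ell$ are the numbers in $-\theta+2^\ell\ZZ$. Used in every coordinate, they cut $\RR^d$ into half-open cubes of side $2^\ell$, the \emph{cells} of level $\ell$. Cells of different levels are nested, and one cell of level $L$ contains all the $y_i$. The shift by a third is a standard device (see, e.g.,~\cite{Cha98}). Since $2^{L-\ell}/3$ has fractional part $1/3$ or $2/3$, the number $0$ is at distance $2^\ell/3$ from the nearest boundary of level $\ell$. Also, every integer is at distance at least $1/3$ from every boundary.

For $y\in\ZZ^d$, let $a_\ell(y)$ be the unique point of $2^\ell\ZZ^d$ in the level-$\ell$ cell of $y$. Then $a_0(y)=y$, and $a_\ell(y)$ is zero in every coordinate in which $y$ is zero. Let $m_\ell(y)$ be the minimum of $2^\ell/3$ and the distances from the non-zero coordinates of $y$ to the boundaries of level $\ell$. Every point outside the level-$\ell$ cell of $y$ is at $\ell_\infty$-distance at least $m_\ell(y)$ from $y$. Both $a_\ell(y)$ and $m_\ell(y)$ can be computed in time $O(\nnz(y)+1)$.

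\paragraph{The tree.} Rows $i$ and $j$ \emph{agree at level $\ell$} if $y_i$ and $y_j$ lie in the same cell of that level. A \emph{node} is a subset of $[n]$ that is an equivalence class of this relation at some level. A node $v$ is a class exactly at the levels in some interval $[b(v),h(v)]$. Under inclusion the nodes form a tree, the compressed quadtree. Its root is $[n]$, and its leaves have $b(v)=0$. Every other node has at least two children, so there are fewer than $2n$ nodes. If $v'$ is the parent of $v$, then $b(v')=h(v)+1$.

Order the rows so that every node is an interval. The \emph{representative} of a leaf is its first row, and that of any other node is the first row of its second child. A row represents at most two nodes: its leaf, and the smallest node containing both it and the preceding row.

\begin{framed}
\noindent\textbf{Input:} $n\times d$ matrix $A$, $(r,B)$ block sign matrix $R$, and an accuracy $\eta\le1/w$ with $1/\eta$ an integer.\\
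\textbf{Output:} the matrix $\hat AR$, for a matrix $\hat A$ whose row differences are close to those of $A$.
\begin{enumerate}
\item Draw $\lambda$ and set $y_i=\lambda A_{(i)}$ for all $i$.
\item Build the tree and find the representatives.
\item For each node $v$ other than the root, with representative $i$, set
\[
c(v)=\max\left\{b(v),\ \left\lfloor\log\frac{\eta\,m_{h(v)}(y_i)}{4L\sigma_i}\right\rfloor\right\},
\qquad
u_v=2^{-c(v)}\bigl(a_{c(v)}(y_i)-a_{h(v)+1}(y_i)\bigr).
\]
\item Compute all products $u_vR$.
\item For each row $j$, add up $2^{c(v)}u_vR$ over the non-root nodes $v\ni j$. Return these $n$ sums and the scale factor $1/\lambda$.
\end{enumerate}
\centerline{\textbf{Algorithm 1:} Rounding and projecting a point set.}
\end{framed}

The output is exactly $\hat AR$, where
\begin{equation}\label{eqn:Ahat}
\hat A_{(j)}=\frac1\lambda\sum_{v\ni j,\ v\ne[n]}2^{c(v)}u_v .
\end{equation}
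Note that $c(v)\le h(v)$, because $m_{h(v)}(y_i)<2^{h(v)}$. Hence $u_v$ is an integer vector.

\subsection{Running time analysis}\label{sec:rt}
We analyze steps 2, 3 and 4 in turn. Examining every entry at every level would cost $L\cdot\nnz(A)$ in step 2. We instead bisect the range of levels, as in the integer sorting method of Kirkpatrick and Reisch~\cite{KR84}. We also pack the shortened keys into fewer words, another device from integer sorting (see~\cite{Han04}).

\begin{lemma}\label{lem:tree}
For every $\lambda$, step 2 can be performed deterministically in time $O(\nnz(A)+nw)$.
\end{lemma}
\begin{proof}
\emph{Removing the column indices.} Define the \emph{code} of a coordinate value $z$ to be the $L$-bit integer $(z+\lfloor\theta\rfloor)\oplus\lfloor\theta\rfloor$, where $\oplus$ is bitwise exclusive or. Only $z=0$ has code zero. Number the bits from $0$. Two rows agree at level $\ell$ if and only if, in every column, their codes have the same bits $\ell,\dots,L-1$.

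List the non-zero entries of each row by decreasing bit length of their codes, breaking ties by column index. One radix sort does this for all rows. The entries with code at least $2^\ell$ form a prefix of the list. Let $J_\ell(i)$ be the sequence of column indices in this prefix for row $i$. Regard each list as continued by zero codes. Then rows $i$ and $j$ agree at level $\ell$ if and only if
\begin{equation}\label{eqn:agree}
J_\ell(i)=J_\ell(j),\ \text{ and at every list position their codes have the same bits }\ell,\dots,L-1 .
\end{equation}
Indeed, rows that agree have codes at least $2^\ell$ in the same columns. These codes have the same bit lengths, so they are listed in the same order. The converse is immediate.

Sort the $n$ sequences $J_0(i)$ lexicographically. Going through them in order, give each prefix the name that it has in the preceding sequence if it is a prefix of that sequence too, and a new integer name otherwise. This takes time $O(N)$, and two prefixes get the same name exactly when they are equal. Tabulate the names of all $J_\ell(i)$ in time $O(\nnz(A)+nL)$.

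\emph{The recursion.} A \emph{task} consists of a set $U$ of rows and an interval $[\alpha,\beta]$ of levels, such that all rows of $U$ agree at level $\beta$. Its goal is to order $U$ so that, at each level in $[\alpha,\beta]$, the classes within $U$ are intervals. The first task is $([n],[0,L])$. If $\beta=\alpha+1$, we group $U$ by agreement at level $\alpha$ and stop. Otherwise we group $U$ by agreement at the middle level $\mu=(\alpha+\beta)/2$, and create the following tasks:
\begin{itemize}
\item for each group with at least two rows, a task for that group with levels $[\alpha,\mu]$;
\item one task with levels $[\mu,\beta]$, containing one row from each group, chosen to have the fewest non-zero entries.
\end{itemize}
In the order returned by the last task, we replace each row by its ordered group. A class at a level in $[\alpha,\mu]$ lies within one group, and a class at a level in $[\mu,\beta]$ is a union of groups. So this solves the task.

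\emph{Packing.} At depth $q$ of the recursion we have $\beta-\alpha=L/2^q$. A row in such a task carries only the bits $\alpha,\dots,\beta-1$ of its codes. These fields are packed $2^q$ to an $L$-bit word, in an arrangement that depends only on $q$ and on the list position. A row with $s$ non-zero entries thus occupies $\lceil s/2^q\rceil$ words. To pass it to a new task, we select the upper or the lower halves of all fields with a mask, and merge consecutive pairs of words by shifts and a bitwise or. This costs $O(1)$ per word.

The rows of a task already satisfy~\eqref{eqn:agree} at level $\beta$. They therefore agree at level $\mu$ exactly when they have the same name for $J_\mu$ and the same words of upper halves, ignoring trailing zero words. At the last depth we use $J_\alpha$ and the whole fields. We prefix these keys with the number of the task, split each word into $O(1)$ digits in base $\lceil\sqrt N\rceil$, and group all tasks of one depth by a single lexicographic sort.

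\emph{The cost.} Let $n_q$ be the number of rows in the tasks of depth $q$, counted with multiplicity, and let $s_q$ be their total number of non-zero entries. A group of one row passes that row to one task. A larger group passes on all its rows, and a second copy of its sparsest row. Hence $n_{q+1}\le\frac32n_q$ and $s_{q+1}\le\frac32s_q$. The total cost is
\[
\sum_{q=0}^{\log L}O\Bigl(\frac{s_q}{2^q}+n_q+\sqrt N\Bigr)
=\sum_{q=0}^{\log L}O\Bigl((3/4)^q\nnz(A)+(3/2)^qn+\sqrt N\Bigr)
=O(\nnz(A)+nL).
\]
Every node is an interval of the final order. The least level at which two adjacent rows agree is the largest bit length, over the columns, of the exclusive or of their codes. These $n-1$ levels are found in total time $O(N)$. One scan of the order for each level then gives the nodes, the numbers $b(v)$ and $h(v)$, and the representatives, in time $O(nL)$.
\end{proof}

Step 3 keeps more bits for a node that lies close to a boundary. The random factor $\lambda$ makes this rare.

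\begin{lemma}\label{lem:short}
There are random variables $Z_1,\dots,Z_n\in[0,L+2]$, depending only on $\lambda$ and $A$, with $\mathbb E[Z_i^4]=O(1)$ and the following property. If row $i$ represents a non-root node $v$, then the support of $u_v$ is contained in that of $A_{(i)}$, and
\begin{equation}\label{eqn:short}
\|u_v\|_\infty=O\bigl(\sigma_i^5\,2^{Z_i}/(\eta w)\bigr).
\end{equation}
\end{lemma}
\begin{proof}
Put
\[
\rho_i=\min_{\log M\le\ell\le L}\frac{m_\ell(y_i)}{2^\ell},\qquad
Z_i=\max\Bigl\{0,\ \log\frac1{\sigma_i^2\rho_i}\Bigr\}.
\]
Since $\rho_i\ge2^{-L}/3$, we have $Z_i\le L+2$.

Fix a non-zero entry $x$ of $A$, a level $\ell\ge\log M$, and $0<\rho\le1/6$. We bound the probability that $\lambda x$ is at distance less than $\rho2^\ell$ from a boundary of level $\ell$. If $2M|x|\le2^\ell/6$, this cannot happen, because $0$ is at distance $2^\ell/3$ from the boundaries. Otherwise $M|x|/2^\ell>1/12$. The possible values of $\lambda x$ lie in an interval of length $M|x|$, and at most $M|x|/2^\ell+2\le25M|x|/2^\ell$ boundaries are within $\rho2^\ell$ of this interval. Each of them is within $\rho2^\ell$ of at most $2\rho2^\ell/|x|+1$ of the $M$ values. The probability is therefore at most
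\[
25\bigl(2\rho+|x|/2^\ell\bigr)\le50\rho+25N^{-3}.
\]
Take a union bound over the levels and the non-zero entries of row $i$, with $\rho=2^{-z}\sigma_i^{-2}\le1/9$. This gives $\mathbb P(Z_i>z)=O(2^{-z}+1/N)$ for all $z\ge0$. Integrating over $[0,L+2]$ gives $\mathbb E[Z_i^4]=O(1+L^4/N)=O(1)$.

Now let $i$ represent $v$, and write $h=h(v)$ and $c=c(v)$. The claim on the support follows from the same property of $a_\ell$. The parent of $v$ contains two different points. They are at $\ell_\infty$-distance at least $M$ and lie in one cell of side $2^{h+1}$. So $2^{h+1}>M$, that is, $h\ge\log M$, and therefore $m_h(y_i)\ge\rho_i2^h$. Both $a_c(y_i)$ and $a_{h+1}(y_i)$ lie in the level-$(h+1)$ cell of $y_i$. By the choice of $c$ we have $2^{c+1}>\eta\,m_h(y_i)/(4L\sigma_i)$. Hence
\[
\|u_v\|_\infty\le2^{h+1-c}\le\frac{16L\sigma_i}{\eta\rho_i}\le\frac{16Lw\,\sigma_i^3\,2^{Z_i}}{\eta w}.
\]
Since $Lw=O(\sigma_i^2)$, this proves~\eqref{eqn:short}.
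\end{proof}

The mailman algorithm groups the coordinates that have the same pattern of signs. For a sparse vector such groups are too small to help. We group the coordinates that have the same digit, as in Yao's method for evaluating powers~\cite{Yao76}, and count the signs in each group for $w$ blocks at once.

\begin{lemma}\label{lem:multiply}
After $O(N)$ preprocessing the following holds. Let $R$ be an $(r,B)$ block sign matrix, and let $u\in\ZZ^d$ have at most $s\le N$ non-zero entries. Suppose that $\|u\|_\infty\le(s+w)^52^K$, where $\log(2B)\le K=O(w)$. Then $uR$ can be computed exactly in time
\[
O\bigl(\lceil r/w\rceil\,(s+Bw)\,K^4\bigr).
\]
\end{lemma}
\begin{proof}
Let $\tau=s/B+w$. It is enough to spend $O(B\tau K^4)$ time on each batch of $w$ blocks. Since $s+w\le B\tau$, the entries of $u$ and $uR$ are signed integers of $P=O(\log\tau+K)$ bits. Let $f=\lceil\frac14\log\tau\rceil$. Write each entry of $u$ in base $2^f$, giving every digit the sign of the entry. There are $O(P/f)=O(K)$ digit positions. For a position $j$ and a digit $a\ne0$, let $I_{j,a}$ be the set of coordinates whose $j$-th digit is $a$. Then
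\begin{equation}\label{eqn:digits}
uR=\sum_{j,a}a\,2^{jf}\sum_{i\in I_{j,a}}R_{(i)} .
\end{equation}
There are $O(K\tau^{1/4})$ such sets, of total size $O(Ks)$. They are formed in time $O(Ks+K\tau^{1/4})$.

We describe a Boolean circuit for one block. Its inputs are the symbols of the rows of $R$ in that block, and its wiring depends only on $u$, $B$, $P$ and $f$.

First we count how often each of the $2B$ symbols occurs in a set $I$. Split $I$ into chunks of at most $2B$ rows. To the symbols of a chunk, add one marker for each possible symbol. Sort these records by symbol, placing each marker after the other occurrences of its symbol. Attach to each record its position, and sort again to bring the markers to the front in order. The count of a symbol is the position of its marker, minus the position of the previous marker (zero for the first), minus one. With Batcher's sorting network~\cite{Bat68}, this takes $O(B\log^2(2B))$ comparators and $O(B\log^3(2B))$ gates.

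Add the counts of the chunks along a balanced binary tree. The numbers at height $q$ have $O(\log(2B)+q)$ bits, so the additions take $O(B\log(2B))$ gates per chunk. A set $I$ thus costs $O((|I|+B)K^3)$ gates, and all the sets together cost
\[
O\bigl((Ks+K\tau^{1/4}B)K^3\bigr)=O(B\tau K^4).
\]
Each coordinate of an inner sum in~\eqref{eqn:digits} is the difference of two counts. Multiply it by the constant $a2^{jf}$ and add the results modulo $2^P$. With the schoolbook methods this takes $O(K\tau^{1/4}\cdot BP^2)=O(B\tau K^3)$ further gates.

The circuit is the same for every block. We evaluate it on a whole batch by storing in one word the $w$ values of each wire. The inputs are stored in this form, the gates are enumerated by simple loops, and each gate is one bitwise operation.

It remains to unpack the output. For each of the $B$ positions we have $P$ words, each holding one bit of $w$ integers. Let $g=\max\{1,\lfloor w/(2P)\rfloor\}$, and use a table that spreads any $g$ bits to positions $0,P,\dots,(g-1)P$. With $P$ lookups and shifts we assemble $g$ of the integers side by side, and then extract each one in constant time. Since $\lceil w/g\rceil=O(P)$, unpacking takes time $O(B(P^2+w))=O(B\tau K^2)$. The tables for all $P=O(w)$ are built in time $O(w^2\sqrt N)=O(N)$.
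\end{proof}

\begin{proposition}\label{prop:time}
If $r$, $B$ and $1/\eta$ are at most $N^{O(1)}$, then the expected running time of Algorithm~1 is
\begin{equation}\label{eqn:time}
O\left(\Bigl\lceil\frac rw\Bigr\rceil\,\bigl(\nnz(A)+nBw\bigr)\,\log^4\frac{2B}{\eta w}\right).
\end{equation}
\end{proposition}
\begin{proof}
Steps 1 and 2 take time $O(\nnz(A)+nw)$ by Lemma~\ref{lem:tree}. A node with representative $i$ costs $O(\sigma_i)$ in step 3. In step 4, Lemma~\ref{lem:short} lets us apply Lemma~\ref{lem:multiply} to this node with
\[
s=\nnz(A_{(i)}),\qquad K=K_i=\log\frac{2B}{\eta w}+Z_i+O(1).
\]
(The algorithm uses the least valid integer $K$, which it reads off from $u_v$.) For every $\lambda$, each row represents at most two nodes. So steps 3 and 4 take time
\[
O\Bigl(\lceil r/w\rceil\sum_{i=1}^n\bigl(\nnz(A_{(i)})+Bw\bigr)K_i^4\Bigr).
\]
Since $\mathbb E[Z_i^4]=O(1)$ and $2B/(\eta w)\ge2$, the expectation is within~\eqref{eqn:time}. Step 5 is one pass down the tree, adding a vector of length $rB\le\lceil r/w\rceil Bw$ at each node. All integers involved have $O(w)$ bits.
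\end{proof}

\section{Main Theorem}\label{sec:main}
The guarantee below holds for every value of $\lambda$, which affects only the running time. It measures the error in the $\ell_1$ norm against the distance in the $\ell_\infty$ norm, so it implies the same relative error in the Euclidean norm.

\begin{theorem}\label{thm:main}
Let $A$ be a matrix with polynomially bounded integer entries, in the model of Section~\ref{sec:notation}. Let $R$ be any $(r,B)$ block sign matrix, stored as in Section~\ref{sec:rp}, and let $1/\eta\ge w$ be an integer, with $r,B,1/\eta\le N^{O(1)}$. Algorithm~1 returns $\hat AR$ in expected time~\eqref{eqn:time}, where $\hat A$ does not depend on $R$ and, for all $i,j\in[n]$,
\begin{equation}\label{eqn:main}
\bigl\|(\hat A_{(i)}-\hat A_{(j)})-(A_{(i)}-A_{(j)})\bigr\|_1\le\eta\,\|A_{(i)}-A_{(j)}\|_\infty .
\end{equation}
In particular, for a $d\times t$ sign matrix and $\eta=1/w$, the expected time is
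\[
O\bigl(\nnz(A)\lceil t/\log n\rceil+nt+n\log n\bigr).
\]
\end{theorem}

\subsection*{Proof of Theorem~\ref{thm:main}}
The running time is Proposition~\ref{prop:time}. The special case follows from~\eqref{eqn:size} and $\lceil t/w\rceil w\le t+w$. The matrix $\hat A$ in~\eqref{eqn:Ahat} is defined without reference to $R$. It remains to prove~\eqref{eqn:main}.

For a non-root node $v$ with representative $p$, the part that step 3 discards is
\[
g_v=a_{b(v)}(y_p)-a_{c(v)}(y_p).
\]
We first show that it is small compared with the distance from $v$ to all other points.

\begin{lemma}\label{lem:isolated}
If $i\in v$ and $j\notin v$, then $\|g_v\|_1\le\frac{\eta}{2L}\|y_i-y_j\|_\infty$.
\end{lemma}
\begin{proof}
If $c(v)=b(v)$, then $g_v=0$. Otherwise, writing $m=m_{h(v)}(y_p)$, we have
\[
2^{b(v)}<2^{c(v)}\le\frac{\eta m}{4L\sigma_p}\le\frac m2 .
\]
Rows $i$ and $p$ agree at level $b(v)$, so $\|y_i-y_p\|_\infty\le m/2$. Since $v$ is a whole class at level $h(v)$, the point $y_j$ lies outside the cell of $y_p$ at that level, so $\|y_j-y_p\|_\infty\ge m$. Hence $\|y_i-y_j\|_\infty\ge m/2$.

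The two points that define $g_v$ lie in one cell of level $c(v)$, and both are supported within the support of $y_p$. Therefore
\[
\|g_v\|_1\le\sigma_p2^{c(v)}\le\frac{\eta m}{4L}\le\frac\eta{2L}\|y_i-y_j\|_\infty .\qedhere
\]
\end{proof}

\subsection{The proof of Eqn.~\eqref{eqn:main} of Theorem~\ref{thm:main}}
Let $v$ be a non-root node containing row $i$, and let $v'$ be its parent. Row $i$ agrees with the representative of $v$ at all levels from $b(v)$ upward, and $h(v)+1=b(v')$. So
\[
2^{c(v)}u_v+g_v=a_{b(v)}(y_i)-a_{b(v')}(y_i).
\]
Sum this over the non-root nodes containing $i$. The right-hand side telescopes to $y_i-a_{b([n])}(y_i)$, and the vector $a^*=a_{b([n])}(y_i)$ is the same for all $i$. By~\eqref{eqn:Ahat},
\[
\lambda\hat A_{(i)}=y_i-a^*-\sum_{v\ni i,\ v\ne[n]}g_v .
\]
Subtract the same identity for row $j$. The vector $a^*$ cancels, as do the nodes that contain both rows. This leaves
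\[
\lambda(\hat A_{(i)}-\hat A_{(j)})-(y_i-y_j)=\sum_{v\ni j,\ v\not\ni i}g_v-\sum_{v\ni i,\ v\not\ni j}g_v .
\]
The non-root nodes containing a given row have distinct values $h(v)\in\{0,\dots,L-1\}$, so there are at most $2L$ terms. By Lemma~\ref{lem:isolated}, the right-hand side has $\ell_1$ norm at most $\eta\|y_i-y_j\|_\infty$. Dividing by $\lambda$ gives~\eqref{eqn:main}.\qed

\subsection{Consequences for distances and for $k$-means}
\begin{corollary}\label{cor:jl}
In the model of Section~\ref{sec:notation}, for every $\eps\in(0,1/3)$ one can compute $\tilde A\in\RR^{n\times t}$ with $t=O(\eps^{-2}\log n)$ such that, with probability at least $1-1/n$,
\[
(1-\eps)\|A_{(i)}-A_{(j)}\|_2\le\|\tilde A_{(i)}-\tilde A_{(j)}\|_2\le(1+\eps)\|A_{(i)}-A_{(j)}\|_2
\qquad\text{for all }i,j .
\]
The expected time is
\[
O\left(\Bigl(\frac{\nnz(A)}\eps+\frac{n\log n}{\eps^2}\Bigr)\log^4\frac1\eps\right).
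\]
For fixed $\eps$ this is $O(\nnz(A)+n\log n)$, and it is also $O(nd)$.
\end{corollary}
\begin{proof}
If $d\le\eps^{-2}\log n$, return $A$. Otherwise $1/\eps\le N$ and $\log n\le d$. Choose $B=\Theta(1/\eps)$ and $r=\Theta(\eps^{-1}\log n)$ as in the first part of Lemma~\ref{lem:known}, with accuracy $\eps/3$ and $\delta=n^{-3}$. Draw $R$, run Algorithm~1 with $1/\eta=\max\{w,\lceil3/\eps\rceil\}$, and return $\tilde A=\hat AR/\sqrt r$.

By~\eqref{eqn:main}, the distances in $\hat A$ are within $1\pm\eps/3$ of those in $A$. Condition on $\lambda$, which fixes $\hat A$ and leaves $R$ random. By a union bound over the pairs, with probability at least $1-1/n$ the projection changes every distance by a further factor in $1\pm\eps/3$. The product of the two factors lies in $1\pm\eps$.

In~\eqref{eqn:time} we have $\lceil r/w\rceil=O(1/\eps)$ and $2B/(\eta w)=O(\eps^{-2})$. Moreover, by~\eqref{eqn:size},
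\[
\lceil r/w\rceil\,nBw\le nrB+nwB=O\bigl(\eps^{-2}n\log n+\eps^{-1}\nnz(A)\bigr).
\]
Since $d\le N$, generating $R$ is within the same bound.
\end{proof}

For fixed $\eps$, the order of the dimension in Corollary~\ref{cor:jl} cannot be improved. By comparing volumes, $n$ equidistant points need $\Omega(\log n)$ dimensions. The running time is thus proportional to the time for reading the input and writing the coordinates of a worst-case output.

\begin{corollary}\label{cor:kmeans}
In the model of Section~\ref{sec:notation}, let $2\le k\le n$ and $\eps\in(0,1/3)$, with $1/\eps=O(\log n)$. One can compute $\tilde A\in\RR^{n\times t}$ with $t=O(\eps^{-2}\log(k/\eps))$, in expected time
\[
O\bigl(\nnz(A)\lceil t/\log n\rceil+nt+n\log n\bigr),
\]
such that with probability at least $0.99$ we have $F(\tilde A,\mathcal P)\in(1\pm\eps)F(A,\mathcal P)$ for all partitions $\mathcal P$ into $k$ parts. In that event, every $\phi$-approximate $k$-means partition of $\tilde A$ is a $(1+3\eps)\phi$-approximate partition of $A$. For fixed $\eps$, the time is $O(\nnz(A)+n\log n)$ for every $k$.
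\end{corollary}
\begin{proof}
Let $R$ be a random sign matrix with $t$ columns, as in the second part of Lemma~\ref{lem:known} with accuracy $\eps/2$. Run Algorithm~1 with $1/\eta=\max\{w,\lceil10/\eps\rceil\}=O(w)$, and return $\tilde A=\hat AR/\sqrt t$. The logarithmic factor in~\eqref{eqn:time} is then constant, which gives the running time.

By~\eqref{eqn:pairs} and~\eqref{eqn:main}, every partition satisfies
\[
(1-\eta)^2F(A,\mathcal P)\le F(\hat A,\mathcal P)\le(1+\eta)^2F(A,\mathcal P).
\]
Conditioning on $\lambda$ and applying Lemma~\ref{lem:known} to $Y=\hat A$ gives the claim on costs. The claim on approximate partitions follows from $(1+\eps)/(1-\eps)\le1+3\eps$.
\end{proof}

\section{A note on the scope of the results}
The speedup uses operations on words and the polynomial bound on the entries. We make no claim for algorithms restricted to real arithmetic. The embedding also depends on the whole point set, so it does not give a linear map for points that arrive later. Finally, the running time is linear only for fixed $\eps$. For very small $\eps$, once $\log^4(1/\eps)$ exceeds $\log n$, the bound of~\cite{KN14} is better than that of Corollary~\ref{cor:jl}. We do not know whether the factor $1/\eps$ per non-zero entry can be removed.

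\end{document}
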